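# Percolation and the Critical Rank in Random Quantum Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random quantum 2-SAT becomes unsatisfiable exactly when its interaction graph percolates. We ask which other ensembles of Haar-random, rank $r$ projectors on $k$ qubits do the same, and we answer for all $k$ and $r$. For $k\ge5$ the satisfiability threshold equals the percolation threshold $1/(k(k-1))$ if and only if $3/16\le r/2^k<1/4$. In this window the unsatisfiable phase obeys an inverse polynomial promise gap with high probability. At higher rank there is no satisfiable phase. At lower rank the satisfiable phase outlasts percolation by at least a universal factor. For $k\le4$ the two thresholds coincide only at $(k,r)=(2,1)$ and $(3,2)$. For every $k\ge 2$, the least rank without a satisfiable phase is $\max(k,2^{k-2})$.

## I. Introduction

Deciding whether a sum of local projectors has a zero energy state is the quantum counterpart of Boolean satisfiability. Bravyi [1] formulated this problem, $k$-QSAT, and solved it efficiently for $k=2$. For $k\ge3$ it is QMA$_1$-complete [1,2]. Worst case hardness says little about the source of frustration in a typical instance, and random ensembles are the usual way to look for it.

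Laumann, Moessner, Scardicchio and Sondhi [3] introduced such an ensemble, with the clause density $\alpha$ as control parameter. They showed that generic satisfiability depends only on the interaction hypergraph. For $k=2$ two loops in one component already cause frustration, so the SAT-UNSAT transition is the percolation transition. For rank one and $k\ge3$ they found no comparable obstruction. They also considered projectors of rank $r$ and observed that the SAT phase disappears at some critical rank $r_c$. They proved $r_c\le2^{k-1}$ and found numerically that this is not tight for $k=3$.

Later work on the ensemble has concentrated on rank one. Product solutions are governed by a matching condition [4,5]. The quantum Lovász local lemma gives satisfiability up to densities of order $2^k/k^2$ [6]. The upper bound of order $2^k$ in [7] was recently lowered to order $2^k/k$ [8], and at large constant density the energy of random 3-QSAT can be certified to be extensive [9]. The behavior at higher rank is listed as open in [4]. It has been studied for qudits on chains and regular trees [10,11], and through the quantum Shearer bound [12], which is tight in large local dimension [13]. That bound gives nothing directly on random hypergraphs, whose degrees are unbounded.

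Here we ask whether the coincidence of frustration and percolation is peculiar to $k=2$. It is not. For every $k\ge5$ the threshold is pinned to the percolation point on the whole plateau of ranks $3/16\le r/2^k<1/4$. Measured in units of the percolation density, the extent of the SAT phase jumps at both ends of the plateau. The mechanism is quantum mechanical. At these ranks even a single generic clause has no product solution, and no classical clauses can frustrate the subgraph that we use.

Sec. II gives the definitions and the full classification. In Sec. III we determine $r_c$. In Sec. IV we show that, from relative rank $3/16$ onward, a loop of any length constrains a qubit as a ferromagnetic bond does. Ten loops attached to one clause then cause frustration. In Sec. V we show that below $3/16$ a path of five clauses can be satisfied whatever the state of its ends. Two random graph estimates are proved in the appendices.

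## II. Definition of random $(k,r)$-QSAT

Each $k$-subset of $N$ qubits is a clause independently with probability $p=\alpha N/\binom Nk$. Each clause carries an independent Haar-random projector $\Pi$ of rank $r$. We write $\lambda(\cdot)$ for the lowest eigenvalue and $E_0=\lambda(\sum\Pi)$. The instance is SAT if $E_0=0$. The giant component appears at
$$\alpha_{\rm gc}=\frac1{k(k-1)},$$
and we put $c=\alpha/\alpha_{\rm gc}$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$ with $k,r,\alpha$ fixed.

**Theorem 1 (Phase diagram).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\ge2$, $1\le r\le2^k$ and $r_c=\max(k,2^{k-2})$.*

*(a) If $r\ge r_c$, then for every $\alpha>0$ there is $e_0>0$ such that $E_0\ge e_0N$ w.h.p.*

*(b) If $3\cdot2^{k-4}\le r<r_c$ and $(k,r)\ne(4,3)$, the instance is w.h.p. SAT for $\alpha<\alpha_{\rm gc}$ and w.h.p. UNSAT for $\alpha>\alpha_{\rm gc}$. If moreover $k\ge5$, then for every $\alpha>\alpha_{\rm gc}$ there is $\nu<\infty$ such that $E_0\ge N^{-\nu}$ w.h.p.*

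*(c) If $r<3\cdot2^{k-4}$ or $(k,r)=(4,3)$, the instance is w.h.p. SAT for $\alpha\le(1+\varepsilon_0)\alpha_{\rm gc}$.*

The SAT statements hold for every choice of projectors on the sampled hypergraph. For small $k$ the ranks divide as follows.

| $k$ | SAT beyond $\alpha_{\rm gc}$ | threshold exactly $\alpha_{\rm gc}$ | no SAT phase |
|---|---|---|---|
| 2 | none | 1 | $\ge2$ |
| 3 | 1 | 2 | $\ge3$ |
| 4 | 1–3 | none | $\ge4$ |
| 5 | 1–5 | 6, 7 | $\ge8$ |
| 6 | 1–11 | 12–15 | $\ge16$ |

The *factor graph* $F$ joins each clause to its qubits. Trees, cycles and components refer to $F$. A set of clauses is *complex* if it is connected and has at least two independent cycles. The *core* is the largest subgraph of $F$ with minimum degree at least two. It differs from the hypercore of [3]. Note that a qubit shared by two core clauses belongs to the core.

A *loose path* is a sequence of clauses $C_1,\dots,C_\ell$ with distinct link qubits $b_0,\dots,b_\ell$. The clause $C_i$ consists of $b_{i-1}$, $b_i$ and $k-2$ private qubits, which lie in no other $C_j$. A *loop* through a qubit $a$ is defined in the same way, with $\ell\ge2$ and $b_0=b_\ell=a$.

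We often represent a clause by an $r\times2^k$ matrix $A$ with $\ker A=\ker\Pi$. Given one of its qubits $a$, let $A_x=A(|x\rangle_a\otimes\cdot)$ for $x=0,1$. The states of the other qubits that satisfy the clause regardless of $a$ form the space
$$\ker A_0\cap\ker A_1=\ker(\operatorname{tr}_a\Pi).\tag{1}$$

We use two known facts.

*Geometrization* [3]. If a fixed system of constraints has no zero mode for some choice of projectors of rank at most $r$, then it almost surely has none for Haar-random projectors of rank $r$. The reason is that some maximal minor of the stacked constraint matrix is a nonzero polynomial in the entries of the $A$'s, and Gaussian $A$'s give Haar projectors. The same argument applies when some constraints are held fixed, and by (1) when $\Pi$ is replaced by $\operatorname{tr}_a\Pi$.

*Product states* [4, Theorem 1]. If each constraint in a system of rank one constraints can be matched to a different qubit on which it acts, then the system has a product solution, whatever the constraints are. A clause of rank $r$ counts as $r$ such constraints.

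## III. The critical rank

We first show that below $r_c$ the SAT phase reaches at least to $\alpha_{\rm gc}$. We then construct a finite tree that is frustrated at rank $r_c$.

### A. Components with at most one cycle are SAT

Suppose $r<2^{k-2}$. The space (1) is cut out by $2r<2^{k-1}$ equations, so it is nonzero. Thus *a clause can be satisfied on any $k-1$ of its qubits, whatever the state of the last one*. This way of decoupling a qubit is used in [6].

**Lemma 2.** *Let $r<r_c$. A hypergraph with no complex component is SAT for all projectors of rank $r$. If $r\le k-1$, it has a product solution.*

*Proof.* Orient each tree component toward one of its qubits. In a component with one cycle, orient the cycle cyclically and all other edges toward it. Every clause now has one outgoing edge, and every qubit has at most one. Let each clause own the $k-1$ qubits that point to it. These sets are disjoint.

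If $r\le k-1$, they provide the matching needed for a product solution. Otherwise $r<2^{k-2}$. We then satisfy each clause on the qubits it owns and take the tensor product. ∎

Every complex set contains a minimal connected subgraph of $F$ with two independent cycles, which we call a *bicycle*. A bicycle is a theta graph, a pair of cycles sharing a node, or a pair of cycles joined by a path. In each case it consists of a spanning path and two further edges.

**Lemma 3.** *The expected number of bicycles with $h$ clause nodes is $O(h^2c^h/N)$, uniformly in $h$.*

*Proof.* There are $O(h^2)$ shapes, and we may assume $h\le N+1$. A shape with $v$ qubit nodes has $h+v+1$ edges, and its qubits can be chosen in at most $N^v$ ways.

The expected number of clauses containing $j$ given qubits is $p\binom{N-j}{k-j}$. This equals $c/(N-1)$ for $j=2$ and is $O(N^{1-j})$ in general. At most two clause nodes of the shape have degree above two. Multiplying, we get $O(c^h)N^{v+h-(h+v+1)}$ for each shape. ∎

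For $c<1$ the sum over $h$ is $O(1/N)$. By Lemma 2, every ensemble with $r<r_c$ is therefore w.h.p. SAT for $\alpha<\alpha_{\rm gc}$.

### B. Ferromagnetic partners

Let $S_{qq'}$ be the singlet projector on two qubits. Let $P_X$ be the projector onto the symmetric subspace of a set $X$ of qubits. A *partner* of $q$ is a new qubit $q'$ together with the constraint $S_{qq'}\psi=0$. Any solution is symmetric under all permutations of $q$ and its partners. The next lemma is an exact form of the monogamy of entanglement.

**Lemma 4.** *Let $X$ and $Q$ be disjoint sets of $j$ and $n$ qubits, and let $q\in Q$. Let $\psi$ be a state of these and any other qubits that is symmetric within $X$ and within $Q$. Write $|D_t\rangle$ for the sum of all basis states of $X\cup\{q\}$ with $t$ ones.*

*(i) If $\langle D_t|\psi=0$ for $t=1,\dots,j+1$, then $\psi$ is supported on strings with at most $j$ ones in $X\cup Q$.*

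*(ii) If $n>j$ and $\psi\neq0$, then $P_{X\cup\{q\}}\psi\ne0$.*

*Proof.* Let $\psi(t,w)$ be the amplitude of any string with $t$ ones in $X$ and $w$ ones in $Q$. It is a vector on the remaining qubits. The equation $\langle D_t|\psi=0$ says that
$$\binom jt\psi(t,u)+\binom j{t-1}\psi(t-1,u+1)=0,\qquad 0\le u<n,$$
where the first term is absent for $t=j+1$. That case gives $\psi(j,w)=0$ for $w\ge1$. Downward induction on $t$ then gives $\psi(t,w)=0$ whenever $t+w>j$. This proves (i).

If $P_{X\cup\{q\}}\psi=0$, then (i) applies, and it also applies with zeros and ones exchanged. A string of length $j+n>2j$ cannot have at most $j$ ones and at most $j$ zeros. Hence $\psi=0$. ∎

**Corollary 5.** *Give $q_i$ exactly $i-1$ partners, for $i=1,\dots,m$. Every nonzero $\psi$ satisfying the partner constraints has $P_{\{q_1,\dots,q_m\}}\psi\ne0$.*

*Proof.* Let $\psi_i=P_{\{q_1,\dots,q_i\}}\psi$, so that $\psi_1=\psi$. The state $\psi_{i-1}$ is symmetric in $X=\{q_1,\dots,q_{i-1}\}$. It is also symmetric in the set $Q$ formed by $q_i$ and its partners, which has $i$ elements. Since $\psi_i=P_{X\cup\{q_i\}}\psi_{i-1}$, Lemma 4(ii) shows that $\psi_{i-1}\ne0$ implies $\psi_i\neq0$. ∎

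### C. An unsatisfiable tree

*Proof of Theorem 1(a).* The projector $S_{qq'}\otimes1$ on $k$ qubits has rank $2^{k-2}\le r$. A pendant clause can therefore supply a partner to any qubit. Pendant clauses are also reduced to singlet constraints in the sunflowers and nosegays of [7].

Take two clauses $X\cup\{q\}$ and $X'\cup\{q\}$ that share only $q$. Give the qubits of $X$ respectively $0,1,\dots,k-2$ partners, and do the same for $X'$. Give $q$ itself $2k-2$ partners. Let the first clause forbid $D_1,\dots,D_k$ and the second forbid $D_0,\dots,D_{k-1}$. Both have rank $k\le r$.

Suppose $\psi\ne0$ is a solution. By two applications of Corollary 5, $\phi=P_XP_{X'}\psi$ is nonzero. It still satisfies both central clauses, because the states $D_t$ are symmetric. It is also symmetric in the set $Q$ formed by $q$ and its partners. Lemma 4(i) and its bit-flipped version allow at most $k-1$ ones and at most $k-1$ zeros in $Q$. But $|Q|=2k-1$, a contradiction.

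By geometrization, this tree of $k(k-1)+2$ clauses almost surely has positive ground energy. For every $\alpha>0$, the usual first and second moment count shows that w.h.p. a number of components linear in $N$ are copies of it. Their ground energies are independent, identically distributed and positive. The law of large numbers completes the proof. ∎

## IV. The percolation plateau

For $r<2^{k-2}$ a pendant tree does not constrain its root, so trees no longer supply partners. We now show that loops take over this role.

The reason is visible in the four-qubit projector
$$\Pi_{\rm wire}=P_{\{b,u\}}\otimes S_{av},\tag{2}$$
whose relative rank is $\frac34\cdot\frac14=\frac3{16}$. If $b$ has a partner, it cannot form a singlet with $u$. The clause then forces $v$ to be a partner of $a$. The property of having a partner thus travels along a path of any length. We give the argument in a quantitative form that also yields the promise gap.

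### A. A loop acts as a partner

The following inequality extends the non-unitary mapping to a ferromagnet used for 2-QSAT in [1,3,7]. It says that any subsystem that cannot be satisfied independently of a qubit $a$ constrains $a$ at least as much as a partner does.

**Lemma 6 (Partner lemma).** *Let $0\le K\le1$ act on $\mathbb C^2_a\otimes W$, with $\operatorname{tr}_aK\ge\beta\ge0$. Let $L\ge0$ act on $\mathbb C^2_a\otimes R$, where $R$ and $W$ are different tensor factors. Then, with $a'$ a new qubit,*
$$\lambda(K+L)\ge\frac\beta2\,\lambda(S_{aa'}+L).$$

*Proof.* Write $K=B^\dagger B$, where $B$ maps $\mathbb C^2_a\otimes W$ into an auxiliary space $Y$. Put $B_x=B(|x\rangle_a\otimes\cdot)$ and define $J:W\to\mathbb C^2_{a'}\otimes Y$ by
$$Jw=|1\rangle\otimes B_0w-|0\rangle\otimes B_1w .$$
Then $J^\dagger J=\operatorname{tr}_aK$, so $\beta\le J^\dagger J\le2$.

For $\psi=|0\rangle_a\psi_0+|1\rangle_a\psi_1$, the singlet component of $J\psi$ on $a,a'$ is $(B_0\psi_0+B_1\psi_1)/\sqrt2=B\psi/\sqrt2$. Hence
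$$\langle J\psi|S_{aa'}+L|J\psi\rangle=\tfrac12\langle\psi|K|\psi\rangle+\langle\psi|L\otimes J^\dagger J|\psi\rangle\le2\langle\psi|K+L|\psi\rangle .$$
The left side is at least $\lambda(S_{aa'}+L)\,\beta\|\psi\|^2$. ∎

We attach two numbers to a projector $\Pi$ on $k\ge5$ qubits. The first is
$$\sigma(\Pi)=\min_{a\ne b}\lambda\big(S_{bb'}+\tfrac12\operatorname{tr}_a\Pi\big),$$
where $a,b$ run over the qubits of the clause and $b'$ is new. For the second, choose distinct qubits $q_1,\dots,q_5$ of the clause and give $q_i$ exactly $i-1$ partners. Let $\tau(\Pi)$ be the lowest eigenvalue of $\Pi$ plus the ten partner terms, minimized over the choice of the $q_i$.

**Lemma 7.** *If $k\ge5$ and $r\ge3\cdot2^{k-4}$, then $\sigma(\Pi)>0$ and $\tau(\Pi)>0$ almost surely.*

*Proof.* By geometrization, one example of rank at most $r$ suffices for each choice of distinguished qubits.

For $\sigma$, take $\Pi=\Pi_{\rm wire}\otimes1$, of rank $3\cdot2^{k-4}$. The operator in question is $S_{bb'}+\frac14P_{\{b,u\}}$. It has no zero mode, by Corollary 5 with $m=2$.

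For $\tau$, take $\Pi=P_{\{q_1,\dots,q_5\}}\otimes1$, of rank $6\cdot2^{k-5}=3\cdot2^{k-4}$. Corollary 5 with $m=5$ applies. ∎

**Lemma 8.** *Let $\Pi_1,\dots,\Pi_\ell$ be the projectors of a loop through $a$, with $\sigma(\Pi_i)\ge\delta>0$ for all $i$. Some convex combination $K$ of them satisfies $\operatorname{tr}_aK\ge2(\delta/2)^\ell$.*

*Proof.* The links are $a=b_0,b_1,\dots,b_\ell=a$. Define
$$K_1=\tfrac12\operatorname{tr}_a\Pi_1,\qquad K_i=\tfrac12(K_{i-1}+\Pi_i),\qquad\beta_i=\lambda(\operatorname{tr}_{b_i}K_i).$$
Then $0\le K_i\le1$.

Let $w$ be a unit vector on the private qubits of the first clause. Testing $S_{aa'}+\frac12\operatorname{tr}_{b_1}\Pi_1$ on $|00\rangle_{aa'}\otimes w$ gives
$$\delta\le\tfrac12\langle0,w|\operatorname{tr}_{b_1}\Pi_1|0,w\rangle\le\langle w|\operatorname{tr}_{b_1}K_1|w\rangle .$$
So $\beta_1\ge\delta$.

For $i\ge2$ the operator $K_{i-1}$ does not act on $b_i$. This includes $i=\ell$, because $a$ was traced out of $K_1$. Therefore
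$$\operatorname{tr}_{b_i}K_i=K_{i-1}+\tfrac12\operatorname{tr}_{b_i}\Pi_i .$$
The two terms share only the qubit $b_{i-1}$, so Lemma 6 gives $\beta_i\ge\beta_{i-1}\delta/2$. Thus $\beta_\ell\ge2(\delta/2)^\ell$.

Finally, $K_\ell$ is a convex combination of $K_1,\Pi_2,\dots,\Pi_\ell$. Replace $K_1$ by $\Pi_1$ to obtain $K$. This does not change the partial trace over $a$. ∎

### B. Rosettes are UNSAT

A *rosette* consists of a central clause with five distinguished qubits $q_1,\dots,q_5$, together with $i-1$ loops through each $q_i$. The ten loops have arbitrary lengths. Each meets the rest of the rosette only in its own $q_i$.

**Rosette Theorem.** *Let $k\ge5$. A rosette of $m$ clauses, all with $\sigma,\tau\ge\delta>0$, has ground energy at least $(\delta/2)^m$. In particular, every rosette is almost surely UNSAT when $r\ge3\cdot2^{k-4}$.*

*Proof.* Replace the Hamiltonian of each loop by the operator $K$ of Lemma 8. This can only lower the energy. By Lemma 6 we may then exchange a loop of length $\ell$ for a partner of its root, at the cost of a factor $(\delta/2)^\ell$. After ten exchanges we are left with the operator defining $\tau$ for the central clause. The energy is therefore at least $\delta(\delta/2)^{m-1}$. The last assertion follows from Lemma 7. ∎

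Classical clauses with $r<2^{k-2}$ never frustrate a rosette. One satisfies the central clause, fixes the remaining links arbitrarily, and satisfies each loop clause with its $k-2$ private bits. The comparison with classical SAT in [3] therefore cannot detect this obstruction.

### C. The threshold and the promise gap

It remains to find a small rosette in the random hypergraph. Appendix A proves the following.

**Lemma 9.** *Let $\alpha>\alpha_{\rm gc}$. Fix a finite tree of clauses $\mathcal T$ with distinct marked qubits $x_1,y_1,\dots,x_s,y_s$. W.h.p. the random hypergraph contains a copy of $\mathcal T$ and loose paths of length $O(\log N)$ joining each $x_i$ to $y_i$. The paths are mutually disjoint and meet $\mathcal T$ only at their ends.*

*Proof of Theorem 1(b).* Satisfiability below $\alpha_{\rm gc}$ was shown in Sec. III A. Let $\alpha>\alpha_{\rm gc}$.

Suppose first that $k\ge5$. Keep only the clauses with $\sigma,\tau\ge\delta$. They form a random hypergraph of density $\alpha\Pr(\sigma,\tau\ge\delta)$. By Lemma 7 this still exceeds $\alpha_{\rm gc}$ if $\delta>0$ is small enough.

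Let $\mathcal T$ be a central clause with $2(i-1)$ pendant clauses at $q_i$, for $i=1,\dots,5$. Mark one leaf qubit in each pendant clause, and pair up the marks belonging to the same $q_i$. Lemma 9 gives a rosette of $O(\log N)$ kept clauses. All terms of the Hamiltonian are nonnegative, so
$$E_0\ge(\delta/2)^{O(\log N)}\ge N^{-\nu}$$
for a constant $\nu$.

The remaining cases are $(2,1)$, which is in [3], and $(3,2)$. Both have $r=2^{k-2}$, so a clause can forbid one configuration of its two links, and a classical argument like that of [3] applies. Lemma 9, applied to a star of four clauses, gives two loops through one qubit $a$. On the first loop forbid $(b_{i-1},b_i)=(0,1)$ for $i<\ell$, and forbid $(b_{\ell-1},a)=(0,0)$. This forces $a=1$. The bit-flipped choice on the second loop forces $a=0$. Geometrization finishes the proof. ∎

## V. Below the plateau

The constant $3/16$ came from the particular projector (2). We now show that no projector of lower rank can transmit a constraint along even five clauses.

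### A. Five clauses decouple

**Lemma 10.** *Let $r<3\cdot2^{k-4}$, and place arbitrary rank $r$ projectors on a loose path of five clauses. There is a nonzero state of the qubits of the path other than $b_0,b_5$ that satisfies all five clauses, whatever the state of $b_0,b_5$.*

*Proof.* Let $U_i$ be the state space of the private qubits of $C_i$. Its dimension is $d=2^{k-2}$, and $r<3d/4$.

A *partial solution at $b_i$* is a pair of subspaces $(V,W)$ with $0\ne V\subset\mathbb C^2_{b_i}\otimes W$. Here $W$ consists of states of the qubits of $C_1,\dots,C_i$ other than $b_0,b_i$. We require every vector of $V$ to satisfy $C_1,\dots,C_i$ regardless of $b_0$. The *cost* of the pair is $\dim W/\dim V$.

*First clause.* Let $V_0\subset\mathbb C^2_{b_1}\otimes U_1$ be the space (1) with $a=b_0$. Then $\dim V_0\ge2d-2r>d/2$. Write $\psi=|0\rangle\psi_0+|1\rangle\psi_1$ for its elements. The linear map
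$$V_0\oplus V_0\to U_1,\qquad(\psi,\psi')\mapsto\psi_0+\psi'_1$$
must annihilate some nonzero pair $(\psi,\psi')$.

If $\psi$ and $\psi'$ are independent, take $V=\operatorname{span}(\psi,\psi')$ and $W=\operatorname{span}(\psi_0,\psi_1,\psi'_0)$. Otherwise they are multiples of one nonzero vector $\chi\in V_0$ whose components $\chi_0,\chi_1$ are dependent. Then $\chi$ is a product across $b_1$ and $U_1$, and we may take $\dim V=\dim W=1$. In either case the cost is at most $3/2$.

*Second clause.* We use the dimension count of [10]. Put $W'=V\otimes U_2$. The clause matrix maps $\mathbb C^2_{b_2}\otimes W'$ into $\mathbb C^r\otimes W$. Its kernel $V'$ in this space satisfies
$$\dim V'\ge2d\dim V-r\dim W>\Big(2-\frac34\cdot\frac32\Big)d\dim V=\frac78\dim W' .$$
So $(V',W')$ is a partial solution at $b_2$ of cost less than $8/7$. Working from the other end, we get a pair $(V'',W'')$ at $b_3$ with the same bound.

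*Middle clause.* Its matrix maps $V'\otimes U_3\otimes V''$ into $\mathbb C^r\otimes W'\otimes W''$. The dimension of the target divided by that of the source is less than
$$\frac34\Big(\frac87\Big)^2=\frac{48}{49}<1 .$$
Any nonzero vector in the kernel is the required state. ∎

### B. The SAT phase outlasts percolation

A loose path of five core clauses is *bare* if its five clause nodes and its four inner links all have degree exactly two in the core, and its end links lie in the core. Just above percolation, such paths cannot be avoided. Appendix B proves the following.

**Lemma 11.** *There is an absolute constant $\varepsilon_0>0$ such that, for $k\ge3$ and $c\le1+\varepsilon_0$, w.h.p. every complex set of clauses contains a bare path.*

*Proof of Theorem 1(c).* In all the cases concerned, $k\ge3$ and $r<2^{k-2}$. Assume the conclusion of Lemma 11. Suppose that some choice of projectors is UNSAT, and let $G_0$ be a minimal unsatisfiable set of clauses.

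Every clause of $G_0$ shares at least two qubits with the rest of $G_0$. Otherwise it could be satisfied on $k-1$ unshared qubits, contradicting minimality. Hence all clauses of $G_0$ lie in the core. Also $G_0$ is connected, by minimality, and complex, by Lemma 2.

Suppose $r<3\cdot2^{k-4}$. By Lemma 11, $G_0$ contains a bare path. This path meets the rest of $G_0$ only in its two ends. By minimality the rest has a solution, and Lemma 10 extends it over the path. This is a contradiction.

Suppose $(k,r)=(4,3)$. Let $G_1$ consist of the clauses of $G_0$ with degree at least three in the core. It contains no bare path, so it has no complex component. Since $r=k-1$, Lemma 2 gives a product solution of $G_1$. Put all remaining core qubits in the state $|0\rangle$.

Each other clause of $G_0$ now has its two core qubits in fixed pure states. Its other two qubits belong to no other clause of $G_0$. The clause imposes three linear conditions on their four-dimensional state space, so it can be satisfied. Again we have a contradiction. ∎

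## VI. Conclusions and Outlook

For $k\ge5$ the three regimes differ in what it takes to constrain a qubit. At relative rank $1/4$ or more, a pendant clause suffices, and finite trees are frustrated. Between $3/16$ and $1/4$ a pendant tree never suffices but any loop does, and frustration arrives with the giant component. Below $3/16$ a long path decouples from both its ends, and a sufficiently sparse giant component is satisfiable.

We have not located the threshold below the plateau, nor tried to optimize $\varepsilon_0$. On the plateau we have proved a polynomial promise gap for $k\ge5$. Whether the energy is extensive there remains open, as does the behavior exactly at $\alpha_{\rm gc}$. It would also be interesting to find the corresponding classification for qudits, where a subsystem can decouple from a proper subspace of a site without decoupling from the whole site.

## Appendix A: Finding rosettes

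*Proof of Lemma 9.* We use the standard two-round exposure. Write $\alpha=\alpha_1+\alpha_2$ with $\alpha_1>\alpha_{\rm gc}$ and $\alpha_2>0$. The random hypergraph can be coupled to contain two independent hypergraphs of these densities, with clause probabilities $p_1$ and $p_2$. Put $\gamma=1-1/(4s)$.

*First round.* Choose $\eta>0$ with $k(k-1)\alpha_1(1-\eta)^{k-1}>1$, and let $n_0=\binom{\lceil(1-\eta)N\rceil}{k-1}$. Grow a tree breadth first from an unused qubit, marking qubits as used when they join a tree. To process a qubit $z$, test $n_0$ different $k$-sets in succession, each consisting of $z$ and $k-1$ currently unused qubits. Whenever a tested set is a clause, add it to the tree.

No set is tested twice, and enough sets are available while only $o(N)$ qubits are used. The tree is therefore a Galton–Watson process with offspring law $(k-1)\mathrm{Bin}(n_0,p_1)$. Its mean $\mu$ converges to a limit greater than one, and its variance is bounded.

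Run the process for $t=\lceil\gamma\log N/\log\mu\rceil$ generations, abandoning it if it exceeds $N^\gamma\log N$ qubits. In the unstopped process, generation $t$ has mean size $\mu^t\ge N^\gamma$ and second moment $O(\mu^{2t})$. By the Paley–Zygmund inequality, its size is at least $N^\gamma/2$ with probability bounded away from zero. The expected total size is $O(N^\gamma)$, so abandonment has probability $O(1/\log N)$.

Make $\lceil\log N\rceil$ successive attempts. They use $o(N)$ qubits, and w.h.p. at least $s$ succeed. We obtain disjoint trees $\mathcal R_1,\dots,\mathcal R_s$ of depth $O(\log N)$, each with at least $N^\gamma/2$ qubits.

*Second round.* Assign to $x_i$ and $y_i$ two disjoint sets of $\lfloor N^\gamma/4\rfloor$ qubits of $\mathcal R_i$. Assign to the other qubits of $\mathcal T$ disjoint sets of $\Theta(N)$ unused qubits. Let $Z$ count the copies of $\mathcal T$ in the second hypergraph that place each qubit in its assigned set.

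For a nonempty set $\mathcal E$ of clauses of $\mathcal T$, let $m_{\mathcal E}$ be the expected number of such copies of $\mathcal E$. A tree with $j$ clauses has $(k-1)j+1$ qubits, and $p_2=\Theta(N^{1-k})$. So each component of $\mathcal E$ contributes a factor of order $N$, and each marked qubit a further factor of order $N^{\gamma-1}$. Thus
$$m_{\mathcal E}=\Omega\big(N^{1-2s(1-\gamma)}\big)=\Omega\big(N^{1/2}\big).$$
Sorting pairs of copies by their common clauses gives
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{\mathcal E\neq\emptyset}\frac1{m_{\mathcal E}}\longrightarrow0 .$$
Hence $Z>0$ w.h.p. Take one copy and join $x_i$ to $y_i$ by the path inside $\mathcal R_i$. ∎

## Appendix B: Bare paths

*Proof of Lemma 11.* Let $\theta_T(c)$ be the probability that a Galton–Watson process with one ancestor and Poisson$(c)$ offspring reaches generation $T$. It is continuous and increasing in $c$, and $\theta_T(1)\to0$ as $T\to\infty$. Choose in turn $\eta>0$, $T\ge1$ and $0<\varepsilon_0<1$ so that
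$$8\eta^{1/5}\le e^{-2},\qquad\theta_T(1+\varepsilon_0)<\eta,\qquad(T+2)\varepsilon_0\le\tfrac12 .$$
None of these constants depends on $k$. Put $h=5\lceil(\log N)/5\rceil$.

By Lemma 3, the expected number of bicycles with at most $(T+2)h$ clause nodes is $O(h^3e^{h/2}/N)=o(1)$. Assume that there are none. Every complex set then contains a larger bicycle. This bicycle lies in the core and has a spanning path, so it contains a path
$$b_0,C_1,b_1,\dots,C_h,b_h$$
of $F$. Divide the nodes after $b_0$ into $h/5$ consecutive blocks of ten. If all nodes of some block have degree two in the core, that block gives a bare path. Call the path *bad* if every block contains a node of core degree at least three. It suffices to show that w.h.p. the core has no bad path.

Given a bad path, choose one such node $z$ in each block, and treat these nodes in turn. Leave $z$ along an unused core edge off the path, skipping $z$ if there is none. Walk in the core without backtracking. Stop after visiting $T$ new clause nodes, or on hitting a node of the main path or a node already visited by a walk.

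The union of the path and the walks is connected and has at most $(T+2)h$ clause nodes, so it has at most one cycle. Each collision adds an independent cycle, so at most one walk collides. A node is skipped only if a colliding walk ended there. Thus at least $h/5-2$ of the chosen nodes carry *tails* of $T$ clauses, which are disjoint from each other and from the main path except at their starting nodes.

We now bound the probability of this configuration. Fix a potential main path, including the $k$-sets $C_i$. For a node $z$ on it, let $\mathcal A_z$ be the event that $F$ contains a path with $T$ clause nodes, none of them a $C_i$, starting as follows. If $z$ is a qubit, the path starts at $z$. If $z$ is a clause, it starts at one of the $k-2$ qubits of $z$ other than its two links. These events are increasing and are independent of the presence of the $C_i$.

The neighborhood of fixed radius around the starting qubits is w.h.p. a forest. Its clauses converge in law to a branching process. The first generation is Poisson with mean at most $(k-1)k\alpha=c$, and each clause has Poisson$(c)$ children. Hence, for large $N$ and uniformly in $z$ and the path,
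$$\Pr(\mathcal A_z)\le\theta_T(c)+o(1)\le\eta .$$

The tails witness their events on disjoint sets of clauses. The van den Berg–Kesten inequality [14] states that, under a product measure, the probability that increasing events occur on disjoint sets is at most the product of their probabilities.

The expected number of main paths is at most $N^{h+1}(c/(N-1))^h\le2N\,2^h$ for large $N$. There are at most $4^h$ choices for the set of nodes carrying tails. The probability that some path carries $h/5-2$ disjoint tails is therefore at most
$$2N\,8^h\,\eta^{h/5-2}\le2\eta^{-2}Ne^{-2h}=O(1/N).\qquad∎$$
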